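\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of a Regularity Theorem for Second-Order
Integral Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \emph{Sidi Ammi and Torres stated that minimizers of an
autonomous second-order functional have essentially bounded second
derivatives if $|\partial\LL/\partial\ddot x|\ge\alpha|\ddot x|+\beta$
with $\alpha,\beta>0$ and certain domination hypotheses hold. We give a
proof of less than a page that uses neither autonomy nor domination. It
shows that the inequality is in fact incompatible with the existence of
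a minimizer. We then prove, separately, that the regularity conclusion
holds for every real $\beta$, which covers problems that do have
minimizers.}
\end{abstract}

\section{Introduction}

Let $\LL(t,x,v,w)$ be a real function of class $C^1$ on
$[a,b]\times\R^{3n}$, with partial gradients $\LL_x,\LL_v,\LL_w$. We
consider the problem
\begin{equation}\label{P}\tag{$P_2$}
J[x]=\int_a^b\LL\bigl(t,x(t),\dot x(t),\ddot x(t)\bigr)\,dt
\longrightarrow\min,\qquad x\in W_2^2,
\end{equation}
with $x$ and $\dot x$ prescribed at $a$ and $b$. Here $W_2^p$ consists of
the $C^1$ functions $x:[a,b]\to\R^n$ with $\dot x$ absolutely continuous
and $\ddot x\in L^p$. The regularity question is whether a minimizer
must belong to $W_2^\infty$.

For first-order autonomous problems, superlinear growth of a locally
bounded Lagrangian already makes minimizers Lipschitz \cite{DMF}.
Second-order problems behave differently. Under the convexity and
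coercivity hypotheses of existence theory, Clarke and Vinter \cite{CV}
proved that the highest derivative of a minimizer is locally essentially
bounded off a closed null set, and gave further conditions under which
this set is empty. Sarychev \cite{Sar} showed that autonomous
second-order problems can have a Lavrentiev gap. More recently, Bernis,
Bettiol and Mariconda \cite{BBM} obtained higher-order regularity for
Borel Lagrangians from a growth condition and integrable bounds on
partial subgradients.

Sidi Ammi and Torres \cite{ST} placed the growth condition on $\LL_w$
instead of $\LL$:
\begin{equation}\label{growth}
|\LL_w(t,x,v,w)|\ge\alpha|w|+\beta\qquad\text{for all }(t,x,v,w).
\end{equation}
Their main theorem \cite[Section~4]{ST} is the following: \emph{if $\LL$
is autonomous, satisfies the hypotheses $(S_i)_{0\le i\le n}$ recalled
below, and satisfies \eqref{growth} with $\alpha,\beta>0$, then every
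minimizer of \eqref{P} belongs to $W_2^\infty$.} Their argument
reparametrizes by arc length, derives a generalized duBois-Reymond
equation for the parametric integrand, and applies the inequalities of
H\"older and Gronwall. The same method is used for higher orders in
\cite{ST2}. A more familiar route is to bound $\LL_w$ by the integrated
Euler-Lagrange equation. That equation must first be justified for
unbounded $\ddot x$, however. A variation moves $x,\dot x,\ddot x$
together, while $(S_i)$ gives an integrable bound when one argument at a
time leaves the trajectory.

Our proof needs no differential equation and no differentiation under
the integral sign. By the Weierstrass condition, $\LL$ has an affine
minorant in $w$ at almost every point of a minimizer. So
$\LL+\frac\alpha2|w|^2$ attains a minimum in $w$, and there
$|\LL_w|=\alpha|w|$, contrary to \eqref{growth}. Thus the theorem of
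\cite{ST} is true, but vacuously so. We have not found this observation
in the literature. Because of it, we also prove the theorem with no
restriction on the sign of $\beta$.

The ingredients are classical. Our proof of the Weierstrass condition is
a one-dimensional form of the rescaling argument for the necessity of
quasiconvexity (cf.\ Meyers \cite{Mey}). Finding a point of small
gradient by minimizing a penalized function is the finite-dimensional
form of Ekeland's principle (cf.\ Hiriart-Urruty \cite{HU}). The
extension to real $\beta$ follows Tonelli's scheme, developed for higher
orders in \cite{CV}: prove local boundedness, then propagate it by the
Euler-Lagrange equation. For Tonelli regularity without convexity in the
first-order case, see \cite{CKOPW}. None of these works is used as a
black box.

\section{Plan of the paper and hypotheses}

The whole proof of the theorem of \cite{ST} consists of
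Theorem~\ref{thm:W} and the few lines proving Theorem~\ref{thm:main}.
The rest of Section~\ref{sec:reg} contains complements that this proof
does not use.

A function $x\in W_2^2$ is \emph{admissible} if it satisfies the boundary
conditions and the Lagrangian is integrable along it. In particular, as
in \cite{ST}, a minimizer has finite cost. For a given $x$ we write
\[
f_t(w)=\LL\bigl(t,x(t),\dot x(t),w\bigr),\qquad
\ell(t)=f_t\bigl(\ddot x(t)\bigr).
\]
We specify variations by their second derivatives. If $u\in L^2$
vanishes outside an interval $I\subset[a,b]$ and
\begin{equation}\label{moments}
\int_I u(t)\,dt=\int_I t\,u(t)\,dt=0,
\end{equation}
then $y(t)=x(t)+\int_a^t(t-s)u(s)\,ds$ satisfies $\ddot y=\ddot x+u$,
agrees with $x$ outside $I$, and has the same boundary data as $x$. It
is admissible if $x$ is admissible and $\ddot y$ is bounded on $I$.

For reference, hypothesis $(S_0)$ of \cite{ST} bounds
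$\partial\LL/\partial t$ and is automatic for autonomous $\LL$. For
$1\le i\le n$, hypothesis $(S_i)$ supplies $\delta>0$ and a continuous
$G\ge0$ such that $G(t,x(t),\dot x(t),\ddot x(t))$ is in $L^2$ and, for
$k=0,1,2$, dominates $|\partial\LL/\partial x_i^{(k)}|$ when the single
coordinate $x_i^{(k)}(t)$ is displaced by at most $\delta$.

\begin{remark}\label{rem:S}
These hypotheses play no part in Theorems~\ref{thm:W}
and~\ref{thm:main}. Theorem~\ref{thm:ext} uses only the following
consequence, obtained by taking zero displacement:
\begin{equation}\label{int}
\LL_x(\cdot,x,\dot x,\ddot x)\in L^1,\qquad
\LL_v(\cdot,x,\dot x,\ddot x)\in L^1 .
\end{equation}
\end{remark}

\section{The Weierstrass condition in the class $W_2^2$}

The following necessary condition requires nothing of $\LL$ beyond being
$C^1$.

\begin{theorem}\label{thm:W}
If $x$ is a minimizer of \eqref{P}, then for almost every $\tau$
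\begin{equation}\label{W}
f_\tau\bigl(\ddot x(\tau)+z\bigr)\ge f_\tau\bigl(\ddot x(\tau)\bigr)
+\nabla f_\tau\bigl(\ddot x(\tau)\bigr)\cdot z
\qquad\text{for all }z\in\R^n.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau\in(a,b)$ be a Lebesgue point of both $\ddot x$ and $\ell$, and
put $f=f_\tau$, $w_0=\ddot x(\tau)$. Fix $z\in\R^n$ and $0<\lambda<1$.
Let $g:[0,1]\to\R^n$ equal $z$ on the interval of length $\lambda$
centred at $\frac12$, and $-\lambda z/(1-\lambda)$ elsewhere. It has
mean zero and is symmetric about $\frac12$, so its two moments
$\int_0^1g\,ds$ and $\int_0^1sg\,ds$ vanish.

For small $h>0$, let $p_h$ be the affine function on $[0,1]$ with the
same two moments as $s\mapsto\ddot x(\tau+hs)$. Its coefficients depend
linearly on these moments, which tend to those of the constant $w_0$ as
$h\to0$. Hence $p_h\to w_0$ uniformly. By \eqref{moments} there is an
admissible $y_h$, equal to $x$ outside $[\tau,\tau+h]$, with
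\[
\ddot y_h(\tau+hs)=p_h(s)+g(s),\qquad 0<s<1.
\]
These second derivatives are bounded uniformly in $h$, so
$(y_h,\dot y_h)(\tau+hs)\to(x(\tau),\dot x(\tau))$ uniformly in $s$.
Minimality gives
\[
\frac1h\int_\tau^{\tau+h}\ell\,dt\le
\frac1h\int_\tau^{\tau+h}\LL(t,y_h,\dot y_h,\ddot y_h)\,dt,
\]
and letting $h\to0$ we obtain
\begin{equation}\label{two}
f(w_0)\le\int_0^1f\bigl(w_0+g(s)\bigr)\,ds
=\lambda f(w_0+z)+(1-\lambda)
f\Bigl(w_0-\frac{\lambda z}{1-\lambda}\Bigr).
\end{equation}
The last expression equals $f(w_0)$ at $\lambda=0$. Its derivative
there, $f(w_0+z)-f(w_0)-\nabla f(w_0)\cdot z$, is therefore nonnegative.
\end{proof}

\section{Regularity results}\label{sec:reg}

\subsection{The theorem of Sidi Ammi and Torres}

\begin{theorem}\label{thm:main}
Let $\LL\in C^1$ satisfy \eqref{growth} with $\alpha,\beta>0$. Then
every minimizer of \eqref{P} belongs to $W_2^\infty$. More precisely,
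\eqref{P} has no minimizer.
\end{theorem}

\begin{proof}
Suppose that $x$ is a minimizer, and choose $\tau$ for which \eqref{W}
holds. Then $f_\tau$ has an affine minorant, so
$f_\tau(w)+\frac\alpha2|w|^2$ tends to $+\infty$ as $|w|\to\infty$ and
attains its minimum at some $\bar w$. There
$\nabla f_\tau(\bar w)=-\alpha\bar w$, and \eqref{growth} reads
$\alpha|\bar w|\ge\alpha|\bar w|+\beta$. This contradicts $\beta>0$.
\end{proof}

This completes the proof of the main theorem of \cite{ST}.

\begin{example}\label{ex}
For $n=1$, the Lagrangian $\frac\alpha2w|w|+\beta w$ satisfies
\eqref{growth}, and satisfies $(S_i)$ with $G=\alpha(|w|+\delta)+\beta$.
So the assumptions on $\LL$ are consistent. The Lagrangian $c_1w^2+c_2w$
with $c_1,c_2>0$, offered as an example in \cite{ST}, does not satisfy
\eqref{growth} with $\beta>0$, since its derivative vanishes at
$-c_2/(2c_1)$. It does satisfy \eqref{growth} with $\alpha=2c_1$ and
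$\beta=-c_2$.
\end{example}

In \cite{ST} the absence of a Lavrentiev gap is deduced from the
regularity of minimizers. That deduction needs a minimizer, but its
conclusion is true for another reason.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the infima of $J$ over
the admissible functions in $W_2^2$ and in $W_2^\infty$ both equal
$-\infty$.
\end{corollary}

\begin{proof}
Let $x$ be the polynomial of degree at most three with the given
boundary data. Fix $K>0$, let $\tau\in[a,b]$, and put
$w_0=\ddot x(\tau)$. As above, $f_\tau(w)+\frac\alpha2|w|^2$ cannot tend
to $+\infty$. So there are $z_j$ with $|z_j|\to\infty$ and
$f_\tau(w_0+z_j)/|z_j|\to-\infty$. For $z=z_j$ and
$\lambda=1/(1+|z_j|)$, the last expression in \eqref{two} tends to
$-\infty$. Hence some step function $g_\tau$ with vanishing moments has
$\int_0^1f_\tau(w_0+g_\tau)\,ds<-K$.

By continuity, for every interval $[c,c+h]$ in a suitable neighbourhood
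of $\tau$, adding $g_\tau((t-c)/h)$ to $\ddot x$ makes the cost on that
interval less than $-Kh$. By compactness, $[a,b]$ can be divided into
finitely many intervals, each lying in one such neighbourhood. Varying
$x$ on each of them gives an admissible $y\in W_2^\infty$ with
$J[y]<-K(b-a)$.
\end{proof}

\subsection{Removing the sign condition on $\beta$}

Example~\ref{ex} suggests allowing $\beta\le0$. Minimizers can then
exist, and they are regular. By Remark~\ref{rem:S}, the next theorem also
contains that of \cite{ST}.

\begin{theorem}\label{thm:ext}
Let $\LL\in C^1$ satisfy \eqref{growth} with $\alpha>0$ and
$\beta\in\R$. Then every minimizer $x$ of \eqref{P} that satisfies
\eqref{int} belongs to $W_2^\infty$.
\end{theorem}

\begin{proof}
Bounds on $\ddot x$ are understood almost everywhere.

\medskip\noindent
\emph{Step 1: for each $K>0$ there is $C_K$ such that
$\ell\ge K|\ddot x|-C_K$ a.e.}

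Let \eqref{W} hold at $\tau$, and choose $q\in\R^n$ with $|q|=K$ and
$q\cdot\ddot x(\tau)=K|\ddot x(\tau)|$. For $0<\varepsilon\le\alpha/4$,
the function $f_\tau(w)-q\cdot w+\varepsilon|w|^2$ attains its minimum at
some $\bar w$. By \eqref{growth},
$\alpha|\bar w|+\beta\le K+\frac\alpha2|\bar w|$, so
$|\bar w|\le2(K+|\beta|)/\alpha$. Since $x$ and $\dot x$ are bounded, the
minimum value is at least a constant $-C_K$ independent of $\tau$ and
$\varepsilon$. Evaluate the function at $w=\ddot x(\tau)$ and let
$\varepsilon\to0$.

\medskip\noindent
\emph{Step 2: for each $N>0$ there is $h_0>0$ such that $\ddot x$ is
bounded on every interval $I\subset[a,b]$ of length $h<h_0$ with
$\int_I|\ddot x|\le Nh$.}

We cut off the large values of $\ddot x$ and restore the boundary data on
a set where $\ddot x$ is small. Let $h\le1$ and, for $M>2N$ to be chosen,
put
\[
E=\{t\in I:|\ddot x|>M\},\qquad F=\{t\in I:|\ddot x|\le2N\},\qquad
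m=\int_E|\ddot x|.
\]
Then $|F|\ge h/2$ and $m\le Nh$.

An affine function $p:I\to\R^n$ with $P=\max_I|p|$ satisfies
$|p|\ge P/9$ outside a set of measure at most $h/4$. Indeed, its
component in the direction of a value of norm $P$ either stays at least
$P/9$ or has slope at least $8P/(9h)$ in modulus. Thus
$\int_F|p|^2\ge hP^2/\kappa$ with $\kappa=324$. In particular
$\int_Fp\cdot r$ is an inner product on affine functions, so there is an
affine $p$ with
\[
\int_Fp\cdot r=\int_E\ddot x\cdot r\qquad\text{for every affine }r.
\]
Taking $r=p$ gives $P\le\kappa m/h\le\kappa N$. The function
$u=p\chi_F-\ddot x\chi_E$ satisfies \eqref{moments}, and the
corresponding admissible $y$ obeys
\[
|y-x|,\ |\dot y-\dot x|\le\|u\|_{L^1}\le(1+\kappa)m\le(1+\kappa)N.
\]
So $(t,x,\dot x)$ and $(t,y,\dot y)$ stay in a compact convex set $Q$
that is independent of $I$ and $M$. Let $\Lambda(R)\ge1$ bound
$|\LL|,|\LL_x|,|\LL_v|,|\LL_w|$ on $Q\times\{|w|\le R\}$, and put
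$\Lambda_0=\Lambda((2+\kappa)N)$. By Step~1 we can fix $M>2N$,
independently of $I$, so that
$\ell\ge\Lambda_0+(\kappa\Lambda_0+2)|\ddot x|$ a.e.\ on
$\{|\ddot x|>M\}$.

Now compare the costs of $y$ and $x$. On $E$ we have $\ddot y=0$, and
the cost falls by at least $(\kappa\Lambda_0+2)m$. On $I\setminus E$,
replacing $(x,\dot x)$ by $(y,\dot y)$ adds at most
$2(1+\kappa)\Lambda(M)hm$. Then replacing $\ddot x$ by $\ddot x+p$ on $F$
adds at most $\Lambda_0Ph\le\kappa\Lambda_0m$. Therefore
\[
0\le J[y]-J[x]\le2m\bigl((1+\kappa)\Lambda(M)h-1\bigr).
\]
For $h<h_0:=1/((1+\kappa)\Lambda(M))$ this forces $m=0$, that is,
$|\ddot x|\le M$ on $I$.

\medskip\noindent
\emph{Step 3: continuation.}

There are arbitrarily short intervals on which the mean of $|\ddot x|$
does not exceed its mean over $[a,b]$. By Step~2, $\ddot x$ is bounded on
one of them. Let $(c,d)\subset(a,b)$ be a maximal nonempty open interval
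on which $\ddot x$ is locally bounded. For
$\varphi\in C_c^\infty((c,d);\R^n)$, the arguments of $\LL$ are bounded
on the support of $\varphi$, so we may differentiate
$J[x+\varepsilon\varphi]$ under the integral sign. With the gradients
evaluated along $x$, this gives
$\int(\LL_x\cdot\varphi+\LL_v\cdot\dot\varphi+\LL_w\cdot\ddot\varphi)\,dt=0$.
Consequently
\[
\LL_w(t)-\int_c^t\LL_v(s)\,ds+\int_c^t(t-s)\LL_x(s)\,ds
\]
has zero second distributional derivative, and so is affine a.e.\ on
$(c,d)$. By \eqref{int}, $\LL_w$ is bounded on $(c,d)$. By
\eqref{growth}, $|\ddot x|\le N-1$ there for some $N$.

Suppose that $d<b$. Take $h_0$ from Step~2 for this $N$, and fix
$0<h<\min\{h_0,d-c\}$. For small $\eta>0$, the interval
$I=[d-h+\eta,d+\eta]$ lies in $[a,b]$, contains $d$ in its interior, and
satisfies $\int_I|\ddot x|\le Nh$. Then $\ddot x$ is bounded on $I$,
contrary to maximality. So $d=b$, and in the same way $c=a$.
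\end{proof}

\section{Conclusions}

The regularity theorem of \cite{ST} follows from one variation on a short
interval and one minimization in $\R^n$. Autonomy and the hypotheses
$(S_i)$ are unnecessary, because \eqref{growth} with $\beta>0$ already
excludes minimizers. Allowing every real $\beta$ admits problems that
have solutions. In that setting a minimizer has an essentially bounded
second derivative as soon as $\LL_x$ and $\LL_v$ are integrable along it,
with no assumption of convexity or autonomy.

\end{document}
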